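# The Minimax Exponent of Off-Policy Evaluation When Actions Have Weak Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the long-run reward of a treatment from one trajectory of a randomized experiment on a Markov system. There is no bound on the number of states, no coverage condition and no function approximation. We assume only that the system mixes and that a single action has a limited effect on the next state. Earlier guarantees either use this weakness and keep a bias that does not vanish (Farias et al., 2022), or ignore it and converge with an exponent inversely proportional to the mixing time (Hu and Wager, 2023).

Under a Doeblin condition, we prove that the minimax error after $T$ steps is $T^{-\alpha+o(1)}$, and we identify $\alpha$ exactly by complex interpolation of two norms on $\mathbb C^2$. For mixing time $\tau\ge1$, treatment probability $p\le 1/2$ and total variation effect $\delta$,
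$$\alpha\asymp\frac{\log(1+1/(\tau\delta))}{\log(1/(p\delta))}.$$
The exponent of Hu and Wager can be improved if and only if $\delta<1/2$. We also obtain the exact error exponent in the episodic problem, and a closed form for the high-frequency limit that arises in controlled diffusions.

## 1 Introduction

We consider a Markov system with states $S_t$ in a standard Borel space $\mathcal S$ and two actions, control ($0$) and treatment ($1$). At each time, an action $A_t\sim\mathrm{Bernoulli}(p)$ is drawn independently of the past, where $p\in(0,1)$ is known. Given the past and $A_t$, the reward $Y_t\in[-1,1]$ has mean $r(S_t,A_t)$, and
$$S_{t+1}\sim P_{A_t}(S_t,\cdot).$$
The kernels $P_0,P_1$ and the initial law are unknown. The dataset is a single trajectory,
$$\mathcal D_T=\{(S_t,A_t,Y_t):1\le t\le T\}.$$

The goal is to estimate the long-run reward of treating at every step,
$$V=\int r(s,1)\,\nu_1(\mathrm ds),$$
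where $\nu_1$ is the stationary law of $P_1$. For a class $\mathcal M$ of such systems, the minimax risk is
$$\mathcal R_T(\mathcal M)=\inf_{\widehat V}\ \sup_{\mathcal M}\ \big(\mathbb E(\widehat V-V)^2\big)^{1/2}.$$
The estimator may depend on $\mathcal D_T$, $\mathcal S$ and $r$. Since $\mathcal S$ is arbitrary, no state need be visited twice, and $\nu_1$ may be very far from the law of the observed states.

### 1.1 Literature Review and Motivation

Importance sampling (Precup et al., 2000) needs no model, but its variance grows exponentially with the horizon. Faster methods assume that the data cover the target state distribution and that a value function or density ratio can be learned (see, e.g., Liu et al., 2018; Kallus and Uehara, 2022; Mehrabi and Wager, 2024; Amortila et al., 2026). Without these assumptions, Hu and Wager (2023) proved that the minimax rate for a partially observed system with mixing time $\tau$ is $T^{-\alpha_{\rm HW}}$, where
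$$\alpha_{\rm HW}=\frac1{2+\tau\log(1/p)}.$$
This is very slow when $\tau$ is large.

However, $\tau$ is often large because each step changes little, as when one customer visits a large marketplace or a controller acts at high frequency. Farias et al. (2022) modeled this *Markovian interference* by assuming that $P_0$ and $P_1$ are within total variation distance $\delta$. Their Differences-in-Q's estimator has bias $O(\delta^2)$, while unbiased estimators can have variance exponential in the number of states. The method has been deployed (Farias et al., 2023) and extended to nonstationary systems (Johari et al., 2025). Higher-order Taylor corrections lower the bias further (Tang et al., 2020; Farias et al., 2022), but at any fixed order the bias bound does not decrease with $T$.

These works leave open the optimal trade-off between bias and variance. In particular, they do not say whether, or by how much, weak effects improve the rate of convergence. We answer this question.

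Several of our tools have a history. Choosing linear weights by a convex program that is dual to a two-point lower bound follows Donoho (1994). Complex analysis was applied to such programs in population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017), and the latter also found a transition at erasure probability $1/2$. Conditional expectations of importance weights appear in Rowland et al. (2020). Our lower bound extends the hidden counter of Hu and Wager (2023), and conceals it in a large state space as in Foster et al. (2022) and Jia et al. (2024). The new step is to reduce the problem over arbitrarily long histories, with no loss in the exponent, to an interpolation problem for a single action.

### 1.2 Contribution and Organization of this Paper

We describe the strength of an action by a channel through which it must pass before it reaches the system. Our results hold for every channel.

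1. Theorem 2.4 gives the exact minimax exponent $\alpha$ under a Doeblin condition. The estimator uses only actions and rewards, while the lower bound holds even if the states are observed.
2. Theorem 2.5 determines the exponent within a factor of two under geometric ergodicity alone.
3. Theorem 2.6 gives the exact error exponent for episodic data.
4. Theorems 3.1 and 3.3 evaluate $\alpha$ for total variation effects and for the channel of a controlled diffusion. For instance, if $\delta=1/\tau$ and $p=1/2$, then $\alpha$ is of order $1/\log\tau$, whereas $\alpha_{\rm HW}$ is of order $1/\tau$.

Section 2 constructs the estimator and states the main theorems. Section 3 treats the two examples, and Section 4 concludes. All proofs are in Appendix A.

### 1.3 Notation

We write $\|m\|$ for the total variation norm of a complex measure, so that probability measures have norm one and $d_{\rm TV}(m,m')=\frac12\|m-m'\|$. The Bernoulli$(p)$ law and its products are denoted by $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$. The one-step importance weight is $L(a)=a/p$, and $\mathbf 1=(1,\dots,1)$. For functions, $(W\otimes W')(a,a')=W(a)W'(a')$. We put $\bar P=pP_1+(1-p)P_0$ and $r_1=r(\cdot,1)$. Subscripts on a constant list the parameters on which it depends.

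## 2 Construction and Minimax Analysis of the Weighted Estimator

Fix $\tau>0$ and let $\rho=e^{-1/\tau}$. Fix also a *channel* $K=(K_0,K_1)$, that is, two distinct probability measures on a standard Borel space $\mathcal X$.

**Assumption 2.1** (Doeblin condition). There are a probability measure $\nu$ and Markov kernels $Q_0,Q_1$ such that $P_a(s,\cdot)=(1-\rho)\nu+\rho\,Q_a(s,\cdot)$.

**Assumption 2.2** (Weak actions). There is a Markov kernel $(x,s)\mapsto M_x(s,\cdot)$ such that
$$Q_a(s,\cdot)=\int K_a(\mathrm dx)\,M_x(s,\cdot),\qquad a\in\{0,1\}.\tag{1}$$

Thus the transition depends on the action only through a signal $\xi\sim K_a$. This is the comparison of experiments of Blackwell (1953). Neither the signals nor the restarts from $\nu$ are observed, and $\nu$ and $M$ are unknown. Let $\mathcal M$ be the class of all systems satisfying both assumptions.

### 2.1 The exponent

For $a\in\{0,1\}^j$, let $K_a=K_{a_1}\otimes\dots\otimes K_{a_j}$. For $W:\{0,1\}^j\to\mathbb C$, define
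$$\|W\|_K=\Big\|\sum_a\mu(a)W(a)K_a\Big\|=\mathbb E\,\big|\,\mathbb E[W(A)\mid\xi]\,\big|,$$
where $A\sim\mu$ and $\xi\sim K_A$. This is a norm because $K_0\ne K_1$. It sees a weight only through its average under the Bayes posterior of the actions, and it will control the bias. The norm $\|\cdot\|_2$ will control the variance.

Let $\Gamma_0$ and $\Gamma_1$ be the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=1$. Call a map *admissible* if it is bounded and continuous on the closed strip between them and holomorphic inside. For $\theta\in(0,1)$, set
$$\Psi(\theta)=\log\ \inf_F\ \max\Big\{\sup_{\Gamma_0}\|F\|_K,\ \sup_{\Gamma_1}\|F\|_2\Big\}.\tag{2}$$
The infimum is over admissible $F$ with values in $\mathbb C^{\{0,1\}}$ and $F(\theta)=L$. So $e^{\Psi(\theta)}$ is the norm of $L$ in a two-dimensional complex interpolation space (Calderón, 1964).

**Proposition 2.3.** *The function $\Psi$ extends to a continuous, convex, nondecreasing function on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=\frac12\log\frac1p$. The equation*
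$$\tau\,\Psi(\theta)=1-\theta\tag{3}$$
*has a unique solution $\theta^*$. The number $\alpha=\theta^*/2$ satisfies $\alpha_{\rm HW}\le\alpha<1/2$.*

### 2.2 Construction of the estimator

For a window length $\ell\le T/2$ and a real weight $W$ on $\{0,1\}^\ell$, define
$$\widehat V_W=\frac1{T-\ell}\sum_{t=\ell+1}^T W(A_{t-\ell},\dots,A_{t-1})\,L(A_t)\,Y_t,\qquad \epsilon=\frac1p\sqrt{\frac{2\ell+1}{T-\ell}}.\tag{4}$$
The choice $W=L^{\otimes\ell}$ gives the estimator of Hu and Wager. We take $\ell=\lceil\tau\log T\rceil$ and build $W$ in two steps.

**Step 1: One weight for each lag.** For $0\le j<\ell$, choose a real function
$$W_j\in\operatorname*{argmin}_{w}\ \big\{\rho^j\|L^{\otimes j}-w\|_K+\epsilon\|w\|_2\big\}.\tag{5}$$
By convexity and symmetry, $W_j$ can be taken to depend only on the number of treated steps. Then (5) is a convex program in $j+1$ variables, and it does not involve the data.

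**Step 2: Summation over lags.** Let $\widehat V=\widehat V_W$, where
$$W=1+\sum_{j=0}^{\ell-1}1^{\otimes(\ell-1-j)}\otimes(L-1)\otimes W_j.\tag{6}$$

### 2.3 Main Theorems

**Theorem 2.4.** *Let $\alpha$ be as in Proposition 2.3.*

*(a) For $T\ge\max(3,2\ell)$ and every system in $\mathcal M$,*
$$\big(\mathbb E(\widehat V-V)^2\big)^{1/2}\le C_{p,\tau}\,T^{-\alpha}\log^{3/2}T.$$

*(b) For every $\eta>0$ and $T\ge1$,*
$$\mathcal R_T(\mathcal M)\ge c_{K,p,\tau,\eta}\,T^{-\alpha-\eta}.$$
*This holds already for fully observed systems with a known deterministic reward and a number of states polynomial in $T$.*

*In particular, $\mathcal R_T(\mathcal M)=T^{-\alpha+o(1)}$.*

We next remove the Doeblin condition. Fix $C_0\ge2$. Let $\mathcal M'$ consist of the systems in which the kernels $P_a$ themselves have the form (1), and
$$\sup_s\|P_1^j(s,\cdot)-\nu_1\|\le C_0\rho^j\quad\text{for all }j.$$

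**Theorem 2.5.** *For every $\eta>0$ and $T\ge3$,*
$$c_{K,p,\tau,\eta}\,T^{-\alpha-\eta}\le\mathcal R_T(\mathcal M')\le C_{p,\tau,C_0}\,T^{-\alpha/(2-2\alpha)}\log^{1/2}T.$$

The same function $\Psi$ governs the episodic problem. Suppose that we observe $n$ independent episodes of $H$ actions, that the kernels $P_a$ have the form (1), and that the return is a function of $(S_1,\dots,S_{H+1})$ with values in $[-1,1]$. No mixing is assumed. Let $\mathcal R_{n,H}$ be the minimax root mean squared error for the expected return under constant treatment.

**Theorem 2.6.** *For all $n$ and $H$,*
$$\mathcal R_{n,H}\le\min_{\theta\in[0,1]}n^{-\theta/2}e^{H\Psi(\theta)}.$$
*If $H\to\infty$ and $H^{-1}\log n\to c\in(0,\infty)$, then*
$$H^{-1}\log\mathcal R_{n,H}\to\min_{\theta\in[0,1]}\{\Psi(\theta)-c\theta/2\}.$$

**Remark 2.7** (Treatment effects). Suppose that $p=1/2$ and that the channel is symmetric in the two actions, as in both examples below. Then Theorem 2.4 also holds for the difference between the long-run rewards of treatment and control. For the upper bound, estimate each separately. In the lower bound, the reward of control is zero.

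## 3 Examples

### 3.1 Example 1: The Interference Model of Farias et al. (2022)

Suppose that $d_{\rm TV}(Q_0(s,\cdot),Q_1(s,\cdot))\le\delta$ for every $s$, where $\delta\in(0,1]$. Splitting off a multiple of $Q_0\wedge Q_1$ gives $Q_a=(1-\delta)M_*+\delta M_a$. The condition is therefore equivalent to Assumption 2.2 for the *erasure channel*, whose output is $a$ with probability $\delta$ and a symbol $*$ otherwise. The value $\delta=1$ imposes no restriction.

**Theorem 3.1.** *Let $K$ be the erasure channel.*

*(a) If $\delta\ge1/2$, then $\alpha=\alpha_{\rm HW}$. If $\delta<1/2$, then $\alpha>\alpha_{\rm HW}$.*

*(b) For all $p\le1/2$, $\tau\ge1$ and $\delta\in(0,1]$,*
$$\frac1{64}\,\frac{\log(1+1/(\tau\delta))}{\log(1/(p\delta))}\le\alpha\le4\,\frac{\log(1+1/(\tau\delta))}{\log(1/(p\delta))}.$$

*(c) For fixed $p\le1/2$ and $\tau$, as $\delta\to0$,*
$$\alpha=\frac12-(1+o(1))\,\frac{\log\log(1/\delta)}{4\log(1/\delta)}.$$

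*(d) In the episodic problem, for $\varepsilon\in(0,1)$, we have $\mathcal R_{n,H}\le\varepsilon$ whenever $n\ge\big(e^2/(p\delta)\big)^{6H\delta+\log(1/\varepsilon)}$.*

By (d), when $\delta=1/H$, any fixed accuracy is reached with a number of episodes polynomial in the horizon.

Farias et al. (2022) take $p=1/2$ and $d_{\rm TV}(P_0(s,\cdot),P_1(s,\cdot))\le\delta$, and they assume that $\bar P$ mixes. Suppose that $\|m\bar P^j\|\le C\rho_0^j\|m\|$ for all $j\ge0$ and all measures $m$ of total mass zero. Expanding $(\bar P+(P_1-\bar P))^j$ gives $\|mP_1^j\|\le C(\rho_0+C\delta)^j\|m\|$. So the upper bound of Theorem 2.5 applies in their setting whenever $\rho_0+C\delta<1$, and by (c) its exponent tends to $1/2$ as $\delta\to0$.

The upper bounds also cover state-dependent policies on any finite action set, when all actions share the restart law and any two are within distance $\delta$. Let the logging policy $\pi_0$ and the target $\pi$ satisfy $\pi\le\pi_0/p$. Mark each logged step with probability $p\pi/\pi_0$. The marks are independent Bernoulli$(p)$ variables and marked steps follow $\pi$, so the marks can serve as the actions $A_t$.

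### 3.2 Example 2: Controlled Diffusions

Let an action be held for a time $\Delta$, during which the state solves
$$\mathrm dX_u=b_a(X_u)\,\mathrm du+\sigma(X_u)\,\mathrm dB_u\quad\text{in }\mathbb R^d.$$
The coefficients are unknown and Lipschitz, $\sigma$ is invertible, and $|\sigma^{-1}(b_1-b_0)|\le\kappa$. Let $Q_a$ be the transition kernel over time $\Delta$.

**Proposition 3.2.** *In every dimension, these kernels satisfy (1) with $K_a=\mathcal N((2a-1)m,1)$ and $m=\kappa\sqrt\Delta/2$.*

Restarts at rate $\lambda$ per unit of time correspond to $\tau=1/(\lambda\Delta)$.

**Theorem 3.3.** *For this channel, with $p=1/2$, $\tau=1/(\lambda\Delta)$ and fixed $\kappa,\lambda>0$, as $\Delta\to0$,*
$$\alpha=(1+o(1))\,\frac{\log(1+16\lambda/\kappa^2)}{2\log(1/\Delta)}.$$

Table 1 compares the two exponents.

| Regime | $\alpha_{\rm HW}$ | Minimax exponent $\alpha$ |
|---|---|---|
| $\delta\ge1/2$ | $1/(2+\tau\log2)$ | the same |
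| $\delta=1/\tau\to0$ | $\asymp1/\tau$ | $\asymp1/\log\tau$ |
| $\tau$ fixed, $\delta\to0$ | $1/(2+\tau\log2)$ | $\to1/2$ |
| Gaussian channel, $\Delta\to0$ | $\asymp\Delta$ | $\asymp1/\log(1/\Delta)$ |

*Table 1: Exponents of the root mean squared error for $p=1/2$.*

## 4 Conclusion

Weak effects can improve the rate of off-policy evaluation substantially, without coverage or function approximation. They never restore the parametric rate. The improvement is determined by a single action, through equation (3).

**Limitation.** The exponent is exact under the Doeblin condition, but under geometric ergodicity we determine it only within a factor of two. The constant in the lower bound depends on the parameters, so the limits of $\alpha$ in Section 3 are taken after $T\to\infty$. The estimator needs to know $\tau$ and $K$, and switchback designs are not covered. In Example 2, the upper bound applies to diffusions, while optimality refers to all systems with the Gaussian channel: our hard instances are finite chains.

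## References

- P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- J. Bergh and J. Löfström (1976). *Interpolation Spaces: An Introduction*. Springer.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.
- A. P. Calderón (1964). Intermediate spaces and interpolation, the complex method. *Studia Math.* 24.
- C. Denis, C. Dion and M. Martinez (2020). Consistent procedures for multiclass classification of discrete diffusion paths. *Scand. J. Stat.* 47.
- D. Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- V. Farias, A. Li, T. Peng and A. Zheng (2022). Markovian interference in experiments. *NeurIPS*.
- V. Farias et al. (2023). Correcting for interference in experiments: a case study at Douyin. *RecSys*.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
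- Y. Hu and S. Wager (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: role of state aggregation and trajectory data. *COLT*.
- R. Johari, T. Peng and W. Xing (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. Preprint.
- N. Kallus and M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.* 70.
- Q. Liu, L. Li, Z. Tang and D. Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.
- M. Mehrabi and S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. Preprint.
- A. Moitra and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.
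- Y. Polyanskiy, A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.
- D. Precup, R. Sutton and S. Singh (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- M. Rowland et al. (2020). Conditional importance sampling for off-policy learning. *AISTATS*.
- A. Smith and A. Thakurta (2022). Fully adaptive composition for Gaussian differential privacy. Preprint.
- Y. Tang, M. Valko and R. Munos (2020). Taylor expansion policy optimization. *ICML*.
- Y. Zhao, J. Fan and Y. Liu (2026). Plug-in classification of drift functions in diffusion processes using neural networks. arXiv:2602.02791.

## Appendix A: Detailed Proofs

We use three classical facts. Let $\omega_\theta$ be the harmonic measure of the strip at $\theta$. It satisfies $\omega_\theta(\Gamma_1)=\theta$, and $F(\theta)=\int F\,\mathrm d\omega_\theta$ for admissible $F$. Given two norms $N_0,N_1$ on a finite-dimensional complex space, let $N_\theta$ be the norm defined by the infimum in (2). Then:

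- **(I1)** For admissible $F$, $\ \log N_\theta(F(\theta))\le\sum_{i=0,1}\int_{\Gamma_i}\log N_i(F)\,\mathrm d\omega_\theta$.
- **(I2)** The dual norm of $N_\theta$ is obtained by interpolating the dual norms of $N_0$ and $N_1$ at $\theta$.
- **(I3)** Interpolating $N_{\theta_0}$ and $N_{\theta_1}$ at $\eta$ gives $N_{(1-\eta)\theta_0+\eta\theta_1}$.

These are Lemma 4.3.2, Corollary 4.5.2 and Theorem 4.6.1 of Bergh and Löfström (1976), and the last two hold with equality of norms. That book also requires $F$ to vanish at infinity. Multiplying by $e^{\eta(\zeta-\theta)^2}$ and letting $\eta\to0$ shows that this changes nothing.

We pair functions on $\{0,1\}^j$ by $\langle W,g\rangle=\sum_a\mu(a)W(a)g(a)$, so that $\langle L^{\otimes j},g\rangle=g(\mathbf 1)$. Write $Kf(a)=\int f\,\mathrm dK_a$. The norm $\|\cdot\|_2$ is its own dual. By the Hahn–Banach theorem, the dual of $\|\cdot\|_K$ is
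$$\|g\|_*=\min\{\|f\|_\infty:Kf=g\}.$$
Under tensor products, $\|\cdot\|_K$ and $\|\cdot\|_2$ are multiplicative and $\|\cdot\|_*$ is submultiplicative. By (I1) and (I2), for admissible $F$ with $F(\theta)=L$ and for admissible $G$,
$$\Psi(\theta)\le\int_{\Gamma_0}\log\|F\|_K\,\mathrm d\omega_\theta+\int_{\Gamma_1}\log\|F\|_2\,\mathrm d\omega_\theta,\tag{7}$$
$$\Psi(\theta)\ge\log|G(\theta)(1)|-\int_{\Gamma_0}\log\|G\|_*\,\mathrm d\omega_\theta-\int_{\Gamma_1}\log\|G\|_2\,\mathrm d\omega_\theta.\tag{8}$$

***Proof of Proposition 2.3.*** Convexity follows from (I3) and from (I1) applied to the constant map $L$. Take $F\equiv L$ in (7). In (8), take $G\equiv1$ and then $G\equiv pL$. This gives
$$\max\Big\{0,\ \frac\theta2\log\frac1p-(1-\theta)\log\|pL\|_*\Big\}\le\Psi(\theta)\le\frac\theta2\log\frac1p.\tag{9}$$
These bounds give the limits at $0$ and $1$. A nonnegative convex function that vanishes at $0$ is nondecreasing, so (3) has a unique root, and it lies in $(0,1)$. The upper bound in (9) gives $\alpha\ge\alpha_{\rm HW}$. $\square$

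The main theorems rest on three lemmas. The first two pass from one action to many, in opposite directions.

**Lemma A.1.** *For $\theta\in[0,1]$, $x>0$ and $j\ge0$,*
$$\min_{w\ \mathrm{real}}\big\{\|L^{\otimes j}-w\|_K+x\|w\|_2\big\}\le x^\theta e^{j\Psi(\theta)}.$$

***Proof.*** By continuity, we may assume $0<\theta<1$. Let $F$ be a competitor in (2) whose boundary norms are at most $N$. The map $\Phi(\zeta)=x^{\theta-\zeta}F(\zeta)^{\otimes j}$ is admissible, and $\Phi(\theta)=L^{\otimes j}$. Put $w=\int_{\Gamma_1}\Phi\,\mathrm d\omega_\theta$, so that $L^{\otimes j}-w=\int_{\Gamma_0}\Phi\,\mathrm d\omega_\theta$. By multiplicativity,
$$\|L^{\otimes j}-w\|_K\le(1-\theta)x^\theta N^j,\qquad x\|w\|_2\le\theta x^\theta N^j.$$
Replacing $w$ by its real part increases neither norm. Now take the infimum over $F$. $\square$

A *test of length $\ell$* is a function $f:\mathcal X^\ell\to\mathbb C$ with $|f|\le1$ and $Kf(\mathbf 1)>0$, which depends on each coordinate only through its cell in a finite measurable partition of $\mathcal X$. Tensor products of tests are tests.

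**Lemma A.2.** *If $\theta\in(0,1)$ and $\gamma<\Psi(\theta)$, there is a test $f$, of some length $\ell\ge1$, such that*
$$Kf(\mathbf 1)>e^{\gamma\ell}\,\|Kf\|_2^\theta.$$

***Proof.*** If $\gamma<0$, take $f=1$. Otherwise, (I2) gives an admissible $G$ with $\|G\|_*\le1$ on $\Gamma_0$, $\|G\|_2\le1$ on $\Gamma_1$, and $|G(\theta)(1)|>e^\gamma$. For $v\in\mathbb R$, define
$$g_v=\frac1{2\pi}\int_{\mathbb R}e^{v(\zeta-\theta)+(\zeta-\theta)^2}\,G(\zeta)^{\otimes\ell}\,\mathrm dy,\qquad\zeta=x+iy.$$
By Cauchy's theorem, this does not depend on $x\in[0,1]$. Taking $x=0$ and $x=1$, and using $e\sqrt\pi/(2\pi)<1$, we get
$$\|g_v\|_*\le e^{-v\theta},\qquad\|g_v\|_2\le e^{v(1-\theta)}.\tag{10}$$
Hence $|g_v(\mathbf 1)|\le\min\{e^{-v\theta},\,p^{-\ell/2}e^{v(1-\theta)}\}$, which is integrable in $v$. Fourier inversion on the line $x=\theta$ gives
$$\int_{\mathbb R} g_v(\mathbf 1)\,\mathrm dv=G(\theta)(1)^\ell.$$

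Suppose that $|g_v(\mathbf 1)|\le e^{\gamma\ell}$ for every $v$. Split the last integral at $0$ and at $-v_\ell$, where $v_\ell=\ell\log(1/p)/(2(1-\theta))$. Then
$$|G(\theta)(1)|^\ell\le\frac1\theta+\frac1{1-\theta}+v_\ell\,e^{\gamma\ell},$$
which is false for large $\ell$. So $|g_v(\mathbf 1)|>e^{\gamma\ell}$ for some $\ell$ and $v$.

By (10), $e^{v\theta}g_v=Kf$ with $|f|\le1$ and $\|Kf\|_2\le e^v$. Therefore $|Kf(\mathbf 1)|>e^{\gamma\ell}\|Kf\|_2^\theta$. Replace $f$ by its conditional expectation, under $(pK_1+(1-p)K_0)^{\otimes\ell}$, given a product of finite partitions. By martingale convergence, the strict inequality persists for fine enough partitions. Finally, multiply $f$ by a phase to make $Kf(\mathbf 1)$ positive. $\square$

For $W$ on $\{0,1\}^j$, let $P[W]=\sum_a\mu(a)W(a)P_{a_1}\cdots P_{a_j}$, and define $Q[W]$ in the same way. Under (1), $Q[W](s,\cdot)$ is the integral of $M_{x_1}\cdots M_{x_j}(s,\cdot)$ against $\sum_a\mu(a)W(a)K_a$. Consequently,
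$$\sup_s\|Q[W](s,\cdot)\|\le\|W\|_K.\tag{11}$$

**Lemma A.3.** *For every system and every real $W$ on $\{0,1\}^\ell$,*
$$\big(\mathbb E(\widehat V_W-V)^2\big)^{1/2}\le\sup_s|P[W]r_1(s)-V|+\sqrt p\,\epsilon\,\|W\|_2.$$

***Proof.*** Let $\mathcal F_t$ be generated by $S_t$ and all observations before time $t$. Let $I_t$ be the $t$-th summand in (4). Then
$$\mathbb E[I_t\mid\mathcal F_{t-\ell}]=P[W]r_1(S_{t-\ell}),\qquad\mathbb EI_t^2\le\|W\|_2^2/p.$$
The variable $D_t=I_t-\mathbb E[I_t\mid\mathcal F_{t-\ell}]$ is $\mathcal F_{t+1}$-measurable, so $\mathbb E[D_tD_{t'}]=0$ when $|t-t'|>\ell$. The average of the $D_t$ thus has second moment at most $(2\ell+1)\|W\|_2^2/(p(T-\ell))=p\epsilon^2\|W\|_2^2$. Minkowski's inequality finishes the proof. $\square$

***Proof of Theorem 2.4(a).*** By (6) and a telescoping sum,
$$P_1^\ell-P[W]=\sum_{j=0}^{\ell-1}\bar P^{\,\ell-1-j}(P_1-\bar P)\,P[L^{\otimes j}-W_j].$$
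Each row of $\bar P^{\,\ell-1-j}(P_1-\bar P)$ has total mass zero and norm at most $2$. If $m$ has total mass zero, then $mP_a=\rho\,mQ_a$ by Assumption 2.1, and this measure again has total mass zero. It follows that $|P_1^\ell r_1-V|\le2\rho^\ell$ and, by (11),
$$\sup_s|P[W]r_1(s)-V|\le2\rho^\ell+2\sum_{j<\ell}\rho^j\|L^{\otimes j}-W_j\|_K.$$
Since $\|L-1\|_2\le p^{-1/2}$, we also have $\sqrt p\,\|W\|_2\le1+\sum_{j<\ell}\|W_j\|_2$.

Apply Lemma A.1 with $\theta=\theta^*$ and $x=\epsilon\rho^{-j}$. By (3), the minimum in (5) is at most
$$\epsilon^{\theta^*}\big(\rho^{1-\theta^*}e^{\Psi(\theta^*)}\big)^j=\epsilon^{2\alpha}.$$
Lemma A.3 now bounds the error by $2\rho^\ell+\epsilon+2\ell\epsilon^{2\alpha}$. We conclude using $\rho^\ell\le1/T$, $\epsilon\le C_{p,\tau}\sqrt{\log T/T}$ and $\alpha<1/2$. $\square$

***Proof of Theorem 2.4(b).*** Fix $\theta\in(\theta^*,1)$. It suffices to prove a lower bound of order $T^{-\theta/2}$.

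**Step 1. A response that is small under the experiment.** Since $\Psi(\theta)>(1-\theta)/\tau$, Lemma A.2 gives a test $f_0$ of length $\ell_0$ such that $h_0=\rho^{\ell_0}Kf_0$ satisfies
$$h_0(\mathbf 1)>\beta^\theta,\qquad\text{where }\beta=\|h_0\|_2\in(0,1).$$
Let $k$ be the least integer with $\beta^k\le1/(4\sqrt T)$. In this proof, put $\ell=k\ell_0$, $f=\operatorname{Re}(f_0^{\otimes k})$ and $h=\rho^\ell Kf=\operatorname{Re}(h_0^{\otimes k})$. Then
$$T\|h\|_2^2\le\frac1{16},\qquad h(\mathbf 1)\ge\Big(\frac\beta{4\sqrt T}\Big)^\theta.\tag{12}$$

**Step 2. Two latent systems.** The latent state $Z_t$ is a word of length at most $\ell$, whose letters are cells of the partition of $f_0$. It starts at the empty word $\varnothing$. At each step, with probability $1-\rho$, it restarts at $\varnothing$. Otherwise a signal $\xi\sim K_{A_t}$ is drawn and its cell is appended, except that a word of length $\ell$ returns to $\varnothing$.

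For $\varsigma\in\{0,1\}$, attach to $Z_t$ a fresh random sign $U_t$ with mean $\varsigma f(Z_t)$ if $Z_t$ has length $\ell$, and mean zero otherwise. The reward is $Y_t=A_tU_t$. Both systems, with state $(Z_t,U_t)$, satisfy Assumptions 2.1 and 2.2.

If $\varsigma=0$, then $V=0$. If $\varsigma=1$, then $V$ equals $h(\mathbf 1)$ times the stationary probability of $\varnothing$ under treatment. Denoting this value by $V^{(1)}$, we have
$$V^{(1)}\ge(1-\rho)\,h(\mathbf 1).\tag{13}$$

We next compare the two laws of $(A_t,U_t)_{t\le T}$. If $\varsigma=0$, the signs are fair, independent, and independent of the actions. Let $\varsigma=1$. For $t\le\ell$, the sign $U_t$ is fair given the past. For $t>\ell$, the word $Z_t$ has length $\ell$ exactly when $Z_{t-\ell}=\varnothing$ and no restart occurs in the next $\ell$ transitions. Given $Z_{t-\ell}=\varnothing$, the words $Z_{t-\ell},\dots,Z_{t-1}$ are all shorter than $\ell$, so their signs are independent of those restarts and signals. By the Markov property,
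$$\mathbb E[U_t\mid A_{<t},U_{<t},Z_{t-\ell}]=\mathbb 1\{Z_{t-\ell}=\varnothing\}\,h(A_{t-\ell},\dots,A_{t-1}).$$

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. The chain rule, Jensen's inequality and (12) therefore bound the divergence between the two laws by
$$\sum_{t\le T}\mathbb E\big[\mathbb E[U_t\mid A_{<t},U_{<t}]^2\big]\le T\|h\|_2^2\le\frac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/5$.

**Step 3. Making the state observable.** Let $\mathcal Z$ be the set of words and let $N=20T^2$. Let $J_t$ be independent and uniform on $\{1,\dots,N\}$. For a bijection $\Pi$ from $\mathcal Z\times\{1,\dots,N\}$ to $\{1,\dots,N|\mathcal Z|\}$, put
$$S_t=(\Pi(Z_t,J_t),U_t).$$
For each $\Pi$ and $\varsigma$, this is a fully observed system in $\mathcal M$ with the same value as before. Its reward function depends on neither $\Pi$ nor $\varsigma$. It has polynomially many states because $\ell=O(\log T)$.

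Draw $\Pi$ uniformly at random. With probability at least $1-T^2/N$, the variables $J_1,\dots,J_T$ are distinct. On this event, the codes $\Pi(Z_t,J_t)$ form a uniform sequence of distinct elements, independent of $(Z_t,A_t,U_t)_{t\le T}$. The two mixture laws of $\mathcal D_T$ are thus within total variation distance $1/5+1/20=1/4$.

By Le Cam's argument, every estimator errs by at least $V^{(1)}/2$ with probability at least $3/8$ in one of these systems. Hence $\mathcal R_T(\mathcal M)\ge V^{(1)}/4$, and (12) and (13) complete the proof. $\square$

***Proof of Theorem 2.5.*** Replacing $M_x$ by $(1-\rho)\nu+\rho M_x$ shows that $\mathcal M\subset\mathcal M'$. This gives the lower bound.

For the upper bound, put $\alpha'=\alpha/(2-2\alpha)$ and $\ell=\lceil\alpha'\tau\log T\rceil$. We may assume $T\ge2\ell$, by enlarging the constant. Choose $W$ by Lemma A.1 with $j=\ell$, $x=\epsilon$ and $\theta=\theta^*$. In $\mathcal M'$, the bound (11) holds for $P$. Lemma A.3 therefore bounds the error by
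$$C_0\rho^\ell+\epsilon^{2\alpha}e^{\ell(1-2\alpha)/\tau}\le C_0T^{-\alpha'}+C_{p,\tau}\,T^{-\alpha+\alpha'(1-2\alpha)}\log^{1/2}T.$$
The last exponent of $T$ equals $-\alpha'$. $\square$

***Proof of Theorem 2.6.*** Multiply each return by $W(A_1,\dots,A_H)$ and average over the episodes. The argument for (11), applied to the whole state path, bounds the bias by $\|L^{\otimes H}-W\|_K$. The standard deviation is at most $\|W\|_2/\sqrt n$. Lemma A.1 gives the upper bound.

For the lower bound, associate with a test $f$ of length $\ell$ the point
$$(x,y)=\ell^{-1}\big(\log\|Kf\|_2,\ \log Kf(\mathbf 1)\big).$$
Let $k=\lfloor H/\ell\rfloor$ and $b=\min\{1,(4\sqrt n\,\|Kf\|_2^k)^{-1}\}$. Let the latent state record the cells of all signals so far. Let the return be a sign attached to the final state, whose mean is $\varsigma b\operatorname{Re}(f^{\otimes k})$ evaluated at the first $k\ell$ signals.

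The values for $\varsigma=0$ and $\varsigma=1$ differ by $b\,Kf(\mathbf 1)^k$. The two laws of the actions and returns have divergence at most $nb^2\|Kf\|_2^{2k}\le1/16$. Step 3 above, with $N=20n^2(H+1)^2$, gives $\mathcal R_{n,H}\ge b\,Kf(\mathbf 1)^k/4$. Therefore
$$\liminf H^{-1}\log\mathcal R_{n,H}\ge\min\{y,\ y-x-c/2\}=\min_{\theta\in[0,1]}\{y-\theta x-c\theta/2\}.$$

Let $\mathcal C$ be the closure of the set of these points $(x,y)$. Tensor products realize rational convex combinations, so $\mathcal C$ is convex. Take the supremum of the last display over $\mathcal C$, and exchange it with the minimum over the compact interval by the minimax theorem. Lemma A.2 gives $\sup_{\mathcal C}(y-\theta x)\ge\Psi(\theta)$ on $(0,1)$. This extends to the endpoints because the left side is convex in $\theta$ and $\Psi$ is continuous. $\square$

For the examples, given radii $R_0>1>R_1>0$, define
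$$z(\zeta)=R_0^{1-\zeta}R_1^{\zeta},\qquad\bar\theta=\frac{\log R_0}{\log(R_0/R_1)},\qquad F=1+z\,(L-1).\tag{14}$$
Then $|z|=R_i$ on $\Gamma_i$, $z(\bar\theta)=1$ and $F(\bar\theta)=L$. On $\Gamma_1$ we have $\|F\|_2^2\le1+R_1^2/p$.

***Proof of Theorem 3.1.*** For the erasure channel and a function $w$ of one action,
$$\|w\|_K=(1-\delta)\,|\mathbb E_\mu w|+\delta\,\mathbb E_\mu|w|.$$

**Part (a).** If $\delta\ge1/2$, take $f(*)=f(1)=1$ and $f(0)=-(1-\delta)/\delta$. Then $|f|\le1$ and $Kf=pL$, so (9) gives $\Psi(\theta)=\frac\theta2\log\frac1p$ and $\alpha=\alpha_{\rm HW}$.

If $\delta<1/2$, fix $\theta\in(0,1)$ and choose $v>0$ with $e^{-v\theta}<1-2\delta$. Put $L_0(a)=(1-a)/(1-p)$ and, for small $\eta>0$,
$$F(\zeta)=L+\eta\,(e^{v(\zeta-\theta)}-1)\,L_0.$$
On $\Gamma_0$,
$$\|F\|_K\le\|L-\eta L_0\|_K+\eta e^{-v\theta}=1-\eta\,(1-2\delta-e^{-v\theta}).$$
On $\Gamma_1$, $\|F\|_2^2=1/p+O(\eta^2)$, because $L$ and $L_0$ have disjoint supports. For small $\eta$, (7) gives $\Psi(\theta)<\frac\theta2\log\frac1p$. Taking $\theta=2\alpha_{\rm HW}$ shows that $\alpha>\alpha_{\rm HW}$.

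**Two bounds on $\Psi$.** The map in (14) satisfies $\|F\|_K\le1+2\delta R_0$ on $\Gamma_0$. By (7),
$$\Psi(\bar\theta)\le2(1-\bar\theta)\,\delta R_0+\bar\theta\,\frac{R_1^2}{2p}.\tag{15}$$
For $p\le1/2$, let $\psi=p(L-1)/(1-p)$. Then $\psi(1)=1$, $|\psi|\le1$, $\mathbb E_\mu\psi=0$ and $\|\psi\|_2^2\le2p$. For $D>1$, take $G(\zeta)=1-\delta+\delta D^\zeta\psi$. This equals $Kf$ for $f(*)=1$ and $f(a)=D^\zeta\psi(a)$, so $\|G\|_*\le1$ on $\Gamma_0$. By (8),
$$\Psi(\theta)\ge\log(1-\delta+\delta D^\theta)-\frac\theta2\log\big((1-\delta)^2+2p\delta^2D^2\big).\tag{16}$$

**Part (b).** Put $\Lambda=\tau\delta$, $R_0=2+1/\Lambda$ and $R_1=\sqrt{p\delta}$. Then (15) gives $\tau\Psi(\bar\theta)\le4\Lambda+2$. By convexity, $\theta=\bar\theta/(4\Lambda+3)$ satisfies
$$\tau\Psi(\theta)\le1-\frac1{4\Lambda+3}\le1-\theta,$$
so $\theta^*\ge\theta$. Since $R_0/R_1\le(p\delta)^{-3}$,
$$\alpha\ge\frac{\log(2+1/\Lambda)}{6(4\Lambda+3)\log(1/(p\delta))}\ge\frac{\log2}{42}\cdot\frac{\log(1+1/\Lambda)}{\log(1/(p\delta))}.$$
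The last step follows by treating $\Lambda\le1$ and $\Lambda\ge1$ separately, and $(\log 2)/42>1/64$.

For the upper bound, first let $\delta\le1/2$ and $D=(p\delta)^{-1/4}$. Then $2p\delta^2D^2\le\delta$, so the second logarithm in (16) is nonpositive. As $\Psi(\theta^*)\le1/\tau\le1$, we obtain $\delta(D^{\theta^*}-1)\le e^{1/\tau}-1\le2/\tau$. Hence
$$\alpha\le\frac{2\log(1+2/\Lambda)}{\log(1/(p\delta))}\le\frac{4\log(1+1/\Lambda)}{\log(1/(p\delta))}.$$
If $\delta>1/2$, the same bound follows from (a), since $\log(1/(p\delta))\le2\log(1/p)$ and $\log(1+1/\Lambda)\ge(\log2)/\tau$.

**Part (c).** Let $u=\log(1/\delta)$. Take $R_0=1/(4\tau\delta)$ and $R_1=u^{-1/2}$, so that $1-\bar\theta\sim(\log u)/(2u)$. By (15),
$$\tau\Psi(\bar\theta)\le\tfrac12(1-\bar\theta)+O(1/u)\le1-\bar\theta$$
for small $\delta$. Thus $\theta^*\ge\bar\theta$.

Conversely, fix $c\in(0,1/2)$, and take $\theta=1-c(\log u)/u$ and $D=1/(\delta\sqrt u)$. Then $\delta D^\theta\ge u^{-c-1/2}$, and (16) gives
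$$\Psi(\theta)\ge\log(1-\delta+u^{-c-1/2})-\frac1{2u}.$$
This exceeds $(1-\theta)/\tau$ for small $\delta$, so $\theta^*\le\theta$. Let $c\to1/2$.

**Part (d).** Take $R_0=e$ and $R_1=\sqrt{p\delta}$. Then $2/\bar\theta=\log(e^2/(p\delta))$, and $\Psi(\bar\theta)\le6\delta$ by (15). Apply Theorem 2.6 at $\bar\theta$. $\square$

***Proof of Proposition 3.2.*** We use the change of measure behind the Bayes classifier of a drift (Denis et al., 2020, in dimension one; Zhao et al., 2026, Proposition 2.4, in any dimension). We add noise to make its quadratic variation deterministic. A similar idea appears in the adaptive composition of Gaussian mechanisms (Smith and Thakurta, 2022).

Under $\mathbb P_s$, let $X$ start at $s$ and have drift $(b_0+b_1)/2$ and driving Brownian motion $B$. Let $B'$ be an independent scalar Brownian motion. With $v=\frac12\sigma^{-1}(b_1-b_0)$, put
$$\xi=\frac1m\Big(\int_0^\Delta v(X_u)^\top\mathrm dB_u+\int_0^\Delta\sqrt{\kappa^2/4-|v(X_u)|^2}\,\mathrm dB'_u\Big).$$
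By Lévy's characterization, $\xi\sim\mathcal N(0,1)$. By Girsanov's theorem, $X$ has drift $b_a$ under the measure $e^{(2a-1)m\xi-m^2/2}\,\mathbb P_s$. By uniqueness in law, $X_\Delta$ then has law $Q_a(s,\cdot)$. The density is a function of $\xi$ alone and equals $\mathrm dK_a/\mathrm d\mathcal N(0,1)$ at $\xi$. So (1) holds with $M_x(s,\cdot)$ a jointly measurable version of $\mathbb P_s(X_\Delta\in\cdot\mid\xi=x)$. $\square$

***Proof of Theorem 3.3.*** Fix $R>1$ and use (14) with $R_0=R$ and $R_1=m$. Then $\bar\theta\sim2\log R/\log(1/\Delta)\to0$. Here $\psi(a)=L(a)-1=2a-1$. We claim that
$$\Psi(\bar\theta)=\frac{m^2}4(R^2-1)+o(m^2).\tag{17}$$
Since $\int z^2\,\mathrm d\omega_{\bar\theta}=z(\bar\theta)^2=1$,
$$\int_{\Gamma_0}(\operatorname{Im}z)^2\,\mathrm d\omega_{\bar\theta}=\frac12\int_{\Gamma_0}\big(R^2-\operatorname{Re}(z^2)\big)\,\mathrm d\omega_{\bar\theta}\longrightarrow\frac{R^2-1}2.\tag{18}$$

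**Step 1. Upper bound.** The posterior mean of $\psi(A)$ is $\tanh(m\xi)$. It has mean zero, second moment $m^2+O(m^4)$ and third absolute moment $O(m^3)$. Uniformly in $w\in\mathbb C$,
$$|1+w|=1+\operatorname{Re}w+\tfrac12(\operatorname{Im}w)^2+O(|w|^3).$$
Hence, on $\Gamma_0$,
$$\|F\|_K=\mathbb E|1+z\tanh(m\xi)|=1+\frac{m^2}2(\operatorname{Im}z)^2+O(m^3).$$
The integral over $\Gamma_1$ in (7) is $O(\bar\theta m^2)=o(m^2)$. With (18), this proves the upper bound in (17).

**Step 2. Lower bound.** Take $G=1+y\psi$ with $y=\frac{m^2}2(R^2/z-z)$. Then
$$G(\bar\theta)(1)=1+\frac{m^2}2(R^2-1).$$
On $\Gamma_1$, $|y|=O(m)$, so the integral over $\Gamma_1$ in (8) is $o(m^2)$.

On $\Gamma_0$, $y=-im^2\operatorname{Im}z$ is purely imaginary. Put $t=m^{-1}\arctan(\operatorname{Im}y)$ and $f(x)=e^{t^2/2+itx}/\cos(tm)$. Then $Kf=1+i\tan(tm)\,\psi=G$, so
$$\log\|G\|_*\le\frac{t^2}2-\log\cos(tm)\le\frac{m^2}2(\operatorname{Im}z)^2+O(m^4).$$
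Now (8) and (18) give the lower bound in (17).

**Step 3. The root.** By (17), $\tau\Psi(\bar\theta)\to\kappa^2(R^2-1)/(16\lambda)$, while $1-\bar\theta\to1$. Let $R_*=\sqrt{1+16\lambda/\kappa^2}$. For small $\Delta$, we therefore have $\theta^*>\bar\theta$ if $R<R_*$, and $\theta^*<\bar\theta$ if $R>R_*$. Letting $R\to R_*$ from both sides gives $\alpha\sim\log R_*/\log(1/\Delta)$. $\square$
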